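# Lower bounds on the perturbation weight in QP-free algorithms for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QP-free algorithm of Li, Yang and Jian moves along a convex combination of an unperturbed direction $d^0$ and a perturbed direction. In this paper we ask how large the weight of the perturbed direction must be. We show that the published weight can be too small when there are equality constraints: on a strongly convex quadratic problem satisfying all hypotheses of their convergence theorem, the iterates converge to infeasible points from an open set of starting points. We then use a weight $\omega(\|d^0\|)$, with $\omega$ positive and nondecreasing, together with a cap that preserves descent and a stricter step size test. Under the same nondegeneracy and boundedness assumptions, some accumulation point is a KKT point if $v\log\omega(v)\to0$ as $v\to0$, and all of them are KKT points if $\int_0^1\log\omega>-\infty$. Two examples match these conditions. Weights below $\exp(-c/\|d^0\|)$ fail on a smooth strongly convex problem with two linear matrix inequalities, for all Armijo step sizes in $(0,1]$ and all admissible matrix updates within prescribed bounds. The integral condition is necessary whenever $\omega(v)\le\exp(-v^{-1/2})$ near zero.

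**MSC:** Primary 90C30; secondary 90C22

**Keywords:** nonlinear semidefinite programming; QP-free algorithm; KKT conditions; lower bound; counterexample

## 1 Introduction

We study the nonlinear semidefinite program (NLSDP)

$$\min f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0,\quad h(x)=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and $\mathcal A$ maps $\mathbb R^n$ into the space $\mathcal S^m$ of symmetric matrices of order $m$.

QP-free methods obtain their search directions from systems of linear equations (SLEs). For nonlinear programs, Panier *et al.* [1] proved that the accumulation points of such a method are stationary, which means that they satisfy the KKT conditions except possibly for the sign of the multiplier. They obtained the sign when stationary points are isolated. Qi and Qi [2] avoided this hypothesis by using different SLEs, and Bakhtiari and Tits [3] used a separate perturbation for each constraint to steer away from non-KKT points. Aroztegui *et al.* [4] and Canelas *et al.* [5] proved stationarity for methods with semidefinite and second-order cone constraints, respectively.

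Li *et al.* [6] treated (1.1) with equality constraints. Their direction is $d^k=(1-\delta_k)d^{k0}+\delta_kd^{k1}$, where $d^{k0}$ solves a Newton-like SLE and $d^{k1}$ solves the same SLE with a perturbation directed into the cone. Their Theorem 4.1 asserts that every accumulation point is a KKT point or a stationary point.

Several failures of related methods are known. Wächter and Biegler [7] gave a nonconvex problem on which interior point methods converge to an infeasible point where the constraints are degenerate. Muramatsu [8] showed that affine scaling can fail on a linear semidefinite program. Bolte and Pauwels [9] constructed nonconvergent sequences for many methods of smooth convex optimization. Very recently, Anagnostides *et al.* [10] used a slowly oscillating gradient flow to keep continuous-time follow-the-regularized-leader away from the KKT points of a nonconvex problem.

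In this paper we determine how the conclusion of [6] depends on the weight $\delta_k$. The results are as follows.

1. Theorem 4.1 of [6] is false as stated. Its weight can tend to zero while $d^{k0}$ does not, and the iterates can then converge to an infeasible point (Theorem 5.1).

2. Take $\delta_k=\omega(\|d^{k0}\|)$, capped to preserve descent, and strengthen the feasibility test in the line search. Under the assumptions of [6], some accumulation point is a KKT point if
$$\lim_{v\to0}v\log\omega(v)=0,\tag{1.2}$$
and every accumulation point is a KKT point if
$$\int_0^1\log\omega(v)\,dv>-\infty.\tag{1.3}$$
Neither isolatedness nor strict complementarity is assumed (Theorem 4.1).

3. Condition (1.3) is necessary among functions with $\omega(v)\le\exp(-v^{-1/2})$ near zero (Theorem 5.2). This bounding function itself satisfies (1.3).

4. If $\delta_k\le\exp(-c/\|d^{k0}\|)$, and in particular if the second SLE is omitted, the method fails on a strongly convex problem. No choice of Armijo step sizes in $(0,1]$, or of admissible matrix updates within prescribed bounds, prevents this (Theorem 5.3).

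The last two examples use the classical spiral valley [11, 12]. The idea of letting the sign of a multiplier alternate along a slowing trajectory appears in [10]. Here we determine how much perturbation this mechanism can withstand, and we make it compatible with strong convexity and with arbitrary updates.

Section 2 recalls the SLEs and the algorithm of [6]. Section 3 states the modified algorithm, whose convergence is proved in Section 4. Section 5 contains the three counterexamples, and Section 6 concludes.

## 2 Preliminaries

Write $X(x)=-\mathcal A(x)$, $X_k=X(x^k)$ and $\mathcal F=\{x:X(x)\succeq0\}$. For $U,V\in\mathcal S^m$, let $\langle U,V\rangle=\operatorname{Tr}(UV)$ and $L_UV=U\circ V=\frac12(UV+VU)$. Matrix norms are spectral unless marked otherwise, and $C$ denotes a constant whose value may change.

**Definition 2.1** A feasible point $x$ is *stationary* if there are $\Lambda\in\mathcal S^m$ and $\mu\in\mathbb R^l$ with
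$$\nabla f(x)-DX(x)^*\Lambda+\nabla h(x)\mu=0,\qquad X(x)\Lambda=0.$$
It is a *KKT point* if this holds with $\Lambda\succeq0$.

For $X\succeq0$, the equations $X\circ\Lambda=0$ and $X\Lambda=0$ are equivalent, since $\langle\Lambda,X\circ\Lambda\rangle=\|X^{1/2}\Lambda\|_F^2$.

Given positive definite matrices $H_k,\bar\Lambda_k$ and a number $\rho\ge0$, consider the SLE
$$\begin{cases}H_kd-DX(x^k)^*\Lambda+\nabla h(x^k)\mu=-\nabla f(x^k),\\ \bar\Lambda_k\circ DX(x^k)d+X_k\circ\Lambda=\rho\bar\Lambda_k,\\ \nabla h(x^k)^Td=-h(x^k).\end{cases}\tag{2.1}$$
Let $(d^{k0},\Lambda^{k0},\mu^{k0})$ be its solution for $\rho=0$, and put $v_k=\|d^{k0}\|$. Let $(d^{k1},\Lambda^{k1},\mu^{k1})$ be its solution for $\rho=v_k$. Their combination $(d^k,\Lambda^k,\mu^k)$, with weights $1-\delta_k$ and $\delta_k\in[0,1]$, solves (2.1) for $\rho=\rho_k:=\delta_kv_k$.

Put $P(x;\sigma)=f(x)+\sigma\|h(x)\|_1$ and $\Delta_k=\nabla f(x^k)^Td^k-\sigma_k\|h(x^k)\|_1$. The step size tests of [6] are
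$$P(x^k+td^k;\sigma_k)\le P(x^k;\sigma_k)+\alpha t\Delta_k,\tag{2.2}$$
$$X(x^k+td^k)\succ0.\tag{2.3}$$

**Definition 2.2** A *QP-free sequence* is any sequence $x^{k+1}=x^k+t_kd^k$ with $X_0\succ0$, $\delta_k\in[0,1]$, and $t_k\in(0,1]$ satisfying (2.2) and (2.3).

Algorithm A of [6] has parameters $\alpha\in(0,\frac12)$, $\beta,\xi\in(0,1)$ and $\sigma_{-1},\eta_1,\eta_2>0$. It takes for $t_k$ the first of $1,\beta,\beta^2,\dots$ satisfying (2.2) and (2.3). With $g_k=\nabla f(x^k)$, its weight is
$$\delta_k=\begin{cases}1-\xi,&g_k^Td^{k1}\le0,\\ 1,&0<g_k^Td^{k1}\le g_k^Td^{k0},\\ \min\Big\{\xi,\,(1-\xi)\dfrac{|g_k^Td^{k0}+h(x^k)^T\mu^{k0}|}{g_k^T(d^{k1}-d^{k0})}\Big\},&\text{otherwise.}\end{cases}\tag{2.4}$$
With $\bar\sigma_k=(3-\xi)\|\mu^{k0}\|_\infty+\eta_1$, its penalty parameter is
$$\sigma_k=\max\{\bar\sigma_k,\sigma_{k-1}+\eta_2\}\ \text{ if }\bar\sigma_k>\sigma_{k-1},\qquad \sigma_k=\sigma_{k-1}\ \text{ otherwise.}\tag{2.5}$$
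The implementation in [6] has $\bar\Lambda_k=I$ for all $k$, and updates $H_0=I$ by the damped BFGS formula.

We use the assumptions of [6] in the following form.

- **A1** For $x\in\mathcal F$, the equations $DX(x)^*\Lambda=\nabla h(x)\mu$ and $X(x)\circ\Lambda=0$ imply $(\Lambda,\mu)=0$.
- **A2** The sequence $\{x^k\}$ is bounded.
- **A3** The functions $f$, $h$ and $\mathcal A$ are of class $C^2$.
- **A4** The matrix $\bar\Lambda_k$ commutes with $X_k$, and $\lambda^lI\preceq\bar\Lambda_k\preceq\lambda^sI$ with constants $\lambda^l,\lambda^s>0$.
- **A5** We have $aI\preceq H_k\preceq bI$ with constants $a,b>0$.

If $\mathcal A$ is block diagonal, one may restrict $\Lambda$ and $\bar\Lambda_k$ to the same blocks. We then say that A1 holds *blockwise*. Sections 2–4 apply unchanged in that setting.

**Lemma 2.1** *Suppose that A1 and A3–A5 hold and that the iterates lie in a compact set $\mathcal K\subset\mathcal F$. Then the solutions above are unique and uniformly bounded, and:*

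1. *$\|d^{k1}-d^{k0}\|+\|\Lambda^{k1}-\Lambda^{k0}\|\le Cv_k$;*
2. *$Q_k:=-g_k^Td^{k0}+h(x^k)^T\mu^{k0}\ge av_k^2$;*
3. *$\|\Lambda^k-\Lambda^*\|\le C\|x^k-x^*\|$ for every stationary point $x^*\in\mathcal K$ with multiplier $\Lambda^*$.*

*Proof* A common eigenbasis of $X$ and $\bar\Lambda$ diagonalizes $L_X$ and $L_{\bar\Lambda}$, so $L_{\bar\Lambda}^{-1}L_X$ is self-adjoint and positive semidefinite. A solution of the homogeneous SLE satisfies $d^THd+\langle\Lambda,L_{\bar\Lambda}^{-1}L_X\Lambda\rangle=0$. Hence $d=0$, and A1 gives $(\Lambda,\mu)=0$. The admissible triples $(x,H,\bar\Lambda)$ form a compact set, so the coefficient matrices have uniformly bounded inverses. This gives boundedness and (1).

Multiplying the first equation of (2.1) by $d^{k0}$ gives
$$Q_k=(d^{k0})^TH_kd^{k0}+\langle\Lambda^{k0},L_{\bar\Lambda_k}^{-1}L_{X_k}\Lambda^{k0}\rangle,$$
which proves (2). Finally, $(0,\Lambda^*,\mu^*)$ satisfies (2.1) for $\rho=0$ with residual $O(\|x^k-x^*\|)$. Thus $v_k$ and $\Lambda^{k0}-\Lambda^*$ are of this order, and (3) follows from (1). □

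For a nondecreasing $\omega:(0,\infty)\to(0,1]$, put $\omega^\dagger(u)=\sup\{v\in(0,1]:\omega(v)\le e^{-u}\}$, with $\sup\emptyset=0$. This function is nonincreasing, and Fubini's theorem gives
$$\int_0^\infty\omega^\dagger(u)\,du=-\int_0^1\log\omega(v)\,dv.\tag{2.6}$$

## 3 The algorithm

When $\bar\Lambda_k=I$, the second equation of (2.1) reads $DX(x^k)d^k=-X_k\circ\Lambda^k+\rho_kI$. To first order, a step is therefore a congruence of $X_k$ followed by a shift. The following algorithm requires that half of the shift survive the second order terms.

**Algorithm B**

*Parameters.* Those of Algorithm A, and a nondecreasing function $\omega:(0,\infty)\to(0,1]$.

*Initialization.* Choose $x^0$ with $X_0\succ0$, and choose $H_0\succ0$. Use $\bar\Lambda_k=I$ throughout. Set $k=0$.

*Step 1.* Solve (2.1) for $\rho=0$. Stop if $v_k=0$.

*Step 2.* Solve (2.1) for $\rho=v_k$.

*Step 3.* Form $(d^k,\Lambda^k,\mu^k)$ with
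$$\delta_k=\min\Big\{\omega(v_k),\ \frac{(1-\xi)Q_k}{\max\{0,g_k^T(d^{k1}-d^{k0})\}}\Big\},\tag{3.1}$$
where division by zero gives $+\infty$.

*Step 4.* Compute $\sigma_k$ from (2.5).

*Step 5.* Let $t_k$ be the first of $1,\beta,\beta^2,\dots$ satisfying (2.2) and
$$t\|\Lambda^k\|\le1,\qquad X(x^k+td^k)\succeq\big(I-\tfrac t2\Lambda^k\big)X_k\big(I-\tfrac t2\Lambda^k\big)+\tfrac t2\rho_kI.\tag{3.2}$$

*Step 6.* Set $x^{k+1}=x^k+t_kd^k$, choose $H_{k+1}\succ0$, increase $k$ by one, and go to Step 1.

Since (3.2) implies (2.3), the algorithm generates a QP-free sequence. If it stops, then $h(x^k)=0$ and $\Lambda^{k0}=0$, so $x^k$ is a KKT point.

**Lemma 3.1** *Suppose that A1–A3 and A5 hold. Then Step 5 is well defined, $\sigma_k$ is eventually constant, and for some $c>0$*
$$\Delta_k\le-\xi av_k^2,\qquad \delta_k\ge\tilde\omega(v_k):=\min\{\omega(v_k),cv_k\},\qquad t_k\ge c\delta_k.$$

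*Proof* The numbers $\bar\sigma_k$ are bounded and each increase of $\sigma_k$ is at least $\eta_2$, so $\sigma_k$ is eventually constant. By (3.1),
$$\Delta_k\le-\xi Q_k+h(x^k)^T\mu^{k0}-\sigma_k\|h(x^k)\|_1\le-\xi Q_k.$$
The first two inequalities now follow from Lemma 2.1.

Since $\|d^k\|\le Cv_k$, a step $t\le1$ changes $P$ by at most $t\Delta_k+Ct^2v_k^2$. Thus (2.2) holds for all $t$ below a fixed positive number. The left side of the matrix inequality in (3.2) minus its right side equals
$$\tfrac t2\delta_kv_kI-\tfrac{t^2}4\Lambda^kX_k\Lambda^k+O(t^2v_k^2).$$
Here $\operatorname{Tr}(\Lambda^kX_k\Lambda^k)=\langle\Lambda^k,\rho_kI-DX(x^k)d^k\rangle\le Cv_k$. Hence (3.2) holds whenever $t\le\delta_k/C$, and the bound on $t_k$ follows. □

If $\omega$ satisfies (1.2) or (1.3), then so does $\tilde\omega$.

## 4 Global convergence

Throughout this section, A1–A3 and A5 hold and Algorithm B generates an infinite sequence. Write $T(i,j)=\sum_{k=i}^{j-1}t_k$.

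**Lemma 4.1** *We have $v_k\to0$. All accumulation points are stationary and have the same objective value.*

*Proof* For large $k$, the values $P(x^k;\sigma_k)$ are bounded and decrease by at least a constant times $\tilde\omega(v_k)v_k^2$. Hence they converge, and $v_k\to0$. Taking limits along subsequences in (2.1) gives stationarity. At feasible points, $P$ equals $f$. □

**Remark 4.1** This proof also works with (2.3) in place of (3.2). It works for the weight (2.4) as well, provided that the numerator is replaced by $Q_k$. Indeed, all three cases then give $\Delta_k\le-\xi Q_k$ and $\delta_k\ge c\min\{1,v_k\}$. This change of one sign repairs [6, Theorem 4.1] for $\bar\Lambda_k=I$.

**Lemma 4.2** *Let $x^*$ be an accumulation point that is not a KKT point. There are an open ball $\mathcal N$ centered at $x^*$ and constants $\epsilon,C>0$ such that*
$$\lambda_{\min}(X_i)e^{\epsilon T(i,j)}+\sum_{k=i}^{j-1}t_kv_k\tilde\omega(v_k)e^{\epsilon T(k,j)}\le C\tag{4.1}$$
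*whenever $x^i,\dots,x^{j-1}\in\mathcal N$. Moreover, $\mathcal N$ contains no tail of the sequence.*

*Proof* Let $\Pi$ be the spectral projector for the negative eigenvalues of $\Lambda^*$, and let $\gamma$ be the least modulus of these eigenvalues. By Lemma 2.1(3), we can choose $\mathcal N$ so that $\|\Lambda^k-\Lambda^*\|\le\gamma/4$ when $x^k\in\mathcal N$. Then $t_k\|\Lambda^*\|\le4/3$.

Put $B_k=I-t_k\Lambda^k/2$. If $\|(I-\Pi)z\|\le\|\Pi z\|$, then $\|z\|\le2\|\Pi z\|$, and therefore
$$\|\Pi B_kz\|\ge(1+t_k\gamma/4)\|\Pi z\|\ge\|(I-\Pi)B_kz\|.$$
Iterating gives $\|B_{j-1}\cdots B_k\|^2\ge e^{\epsilon T(k,j)}$ for $i\le k\le j$, with $\epsilon=2\log(1+\gamma/4)$. Repeated use of (3.2) gives
$$\operatorname{Tr}X_j\ge\lambda_{\min}(X_i)\|B_{j-1}\cdots B_i\|^2+\frac12\sum_{k=i}^{j-1}t_k\rho_k\|B_{j-1}\cdots B_{k+1}\|^2.$$
Since $X_j$ is bounded and $t_k\le1$, this proves (4.1).

If a tail lay in $\mathcal N$, then (4.1) would give $\sum t_k<\infty$. The inequality
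$$\lambda_{\min}(X_{k+1})\ge(1-t_k\|\Lambda^k\|/2)^2\lambda_{\min}(X_k)$$
would then give $X(x^*)\succ0$. Hence $\Lambda^*=0$, a contradiction. □

**Lemma 4.3** *If (1.2) holds, then some accumulation point is a KKT point.*

*Proof* Suppose not. Finitely many balls from Lemma 4.2 cover the compact set of accumulation points, and we may use common constants for them. There is $r>0$ such that every sufficiently late stretch of iterations with $\sum t_kv_k\le4r$ lies in one of these balls. No ball contains a tail, so $\sum t_kv_k=\infty$.

Cut a tail of the sequence into consecutive stretches $I_1,I_2,\dots$, each with $r\le\sum t_kv_k\le2r$. Put $T_p=\sum_{k\in I_p}t_k$. Since $v_k\to0$, we have $T_p\to\infty$.

The indices in $I_p$ with $v_k\ge r/(2T_p)$ contribute at least $r/2$ to $\sum t_kv_k$. Applying (4.1) to $I_p\cup I_{p+1}$ therefore gives
$$\frac r2\,\tilde\omega\Big(\frac r{2T_p}\Big)e^{\epsilon T_{p+1}}\le C.$$
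By (1.2), $T_{p+1}=o(T_p)$. This contradicts $T_p\to\infty$. □

**Lemma 4.4** *If (1.3) holds, then every accumulation point is a KKT point.*

*Proof* Suppose that $x^*$ is an exception, and let $x^i,\dots,x^{j-1}\in\mathcal N$ with $i$ large. Put $u_k=\epsilon T(k,j)$ and fix $U>\epsilon$. We divide $\sum_{k=i}^{j-1}t_kv_k$ into three parts.

- The terms with $u_k\le U$ contribute at most $(U/\epsilon)\sup_{k\ge i}v_k$.
- The terms with $u_k>U$ and $\tilde\omega(v_k)>e^{-u_k/2}$ contribute at most $Ce^{-U/2}$, by (4.1).
- The other terms have $v_k\le\tilde\omega^\dagger(u_k/2)$. Since $\epsilon t_k=u_k-u_{k+1}$, they contribute at most $\epsilon^{-1}\int_{U-\epsilon}^\infty\tilde\omega^\dagger(u/2)\,du$.

By (2.6), the sum becomes arbitrarily small, uniformly in $j$, if we take first $U$ and then $i$ large. Since $\|d^k\|\le Cv_k$, the sequence cannot leave $\mathcal N$ after a sufficiently late visit to the concentric ball of half the radius. This contradicts Lemma 4.2. □

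These lemmas give the following theorem.

**Theorem 4.1** *Suppose that A1–A3 and A5 hold. Then Algorithm B either stops at a KKT point or generates an infinite sequence whose accumulation points are stationary. In the latter case:*

1. *Under (1.2), at least one accumulation point is a KKT point. If also $f$ is convex and $\mathcal A$ and $h$ are affine, then all accumulation points are optimal.*
2. *Under (1.3), all accumulation points are KKT points.*

## 5 Counterexamples

In this section, a prime on an iterate or on one of its coordinates denotes the value after one step.

### 5.1 The weight (2.4)

Let $x=(y,z)\in\mathbb R^2\times\mathbb R$, $p=(\frac{11}8,\frac38)^T$ and $c=\frac{13}{32}$. The first problem is a projection onto a disc:
$$\min\ \tfrac12\|y-p\|^2+\tfrac12(z-c)^2\quad\text{s.t.}\quad\begin{pmatrix}1+y_1&y_2\\y_2&1-y_1\end{pmatrix}\succeq0,\quad z=0.\tag{5.1}$$
The first equation in A1 forces $\mu=0$ and makes $\Lambda$ a multiple of $I$. The second then forces $\Lambda=0$, so A1 holds. The Hessian of the Lagrangian is $I$, so the implementation in [6] has $H_k=I$ and $\bar\Lambda_k=I$ for all $k$.

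**Theorem 5.1** *For every choice of its parameters, Algorithm A with $H_k=I$ and $\bar\Lambda_k=I$ converges to an infeasible point of (5.1) from each point of a nonempty open set. Assumptions A1–A5 hold along these sequences.*

*Proof* Put $s=1-\|y\|^2$ and $\tau=y^T(p-y)$, and let $p_\perp$ be the component of $p$ orthogonal to $y$. Near $x^\circ=(1,0,\frac1{16})$, solving (2.1) gives
$$d_y=\frac{p_\perp}3+\frac{s\tau\,y}{(2+s)(1-s)}-\frac{2\rho\,y}{2+s},\qquad d_z=-z,\qquad\mu=c.$$
At $x^\circ$ we have
$$\tau=\tfrac38,\quad\|d_y^0\|=\tfrac18,\quad\nabla f^Td^0=-\tfrac{13}{512},\quad\nabla f^Td^1=\tfrac{12\sqrt5-13}{512}>0.$$
The smooth function $\psi=\nabla f^Td^0+cz$ vanishes there. Thus the third case of (2.4) applies near $x^\circ$, and
$$\rho=(1-\xi)(2+s)|\psi|/(2\tau).$$

*Choice of a boundary point.* On the cylinder $s=0$, put $q=\|p_\perp\|^2/3$. Then
$$\psi=2cz-z^2-q,\qquad(1+\tau)^2+3q=\|p\|^2.$$
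The vector $d^0$ is tangent to the cylinder, and the derivative of $q$ along it is $-\frac23(1+\tau)q$. On the curve $s=\psi=0$ it follows that
$$\dot\psi:=\nabla\psi^Td^0=\tfrac13q(2\tau-1)+z^2.$$
This vanishes at $x^\circ$, where $q=3/64$. Its derivative with respect to $q$ along the curve is $-\frac1{12}-\frac3{88}+\frac2{11}\ne0$ there.

Choose $L>0$ and $\epsilon\in(0,1)$ with $\sqrt{1-\beta^2}\,(L+54)<(1-\epsilon)L$. Then choose $x^\sharp$ on the curve, close to $x^\circ$, such that $\gamma=|\dot\psi(x^\sharp)|$ satisfies $0<18(L+54)\gamma<\epsilon$. For small $r>0$, consider the nonempty open set
$$\mathcal U=\{x:\ \psi(x)\dot\psi(x^\sharp)<0,\ \ 0<s<L^2\psi^2,\ \ \|x-x^\sharp\|+2|\psi|/\gamma<r\}.$$

*Invariance of $\mathcal U$.* For $x\in\mathcal U$ we have $s(x+td)=s+tJ-t^2D$, where
$$D=\|d_y\|^2\ge\frac1{81},\qquad J=\frac{2(1-\xi)(1-s)|\psi|}\tau-\frac{2s\tau}{2+s}\in[0,6|\psi|].$$
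The positive root $\bar t$ of this quadratic satisfies
$$\sqrt D\,\bar t\le\sqrt s+J/\sqrt D\le(L+54)|\psi|.$$
The quantity $\Delta_k$ is negative and bounded away from zero on $\mathcal U$. For small $r$, the test (2.2) therefore holds throughout $(0,\bar t]$, and the accepted step lies in $[\beta\bar t,\bar t)$. Consequently
$$s'\le s+\bar tJ-\beta^2\bar t^2D=(1-\beta^2)D\bar t^2<(1-\epsilon)^2L^2\psi^2.$$

As $r\to0$, the quotient $(\psi'-\psi)/t$ tends uniformly to $\dot\psi(x^\sharp)$. Since $2\gamma t<\epsilon|\psi|$, the sign of $\psi$ is preserved and
$$(1-\epsilon)|\psi|\le|\psi'|\le|\psi|-\gamma t/2.$$
Hence $s'<L^2\psi'^2$. Also $\|d\|\le1$, so $\|x'-x\|\le2(|\psi|-|\psi'|)/\gamma$.

Thus $x'\in\mathcal U$, and the sequence has finite length. Its limit lies within $r$ of $x^\sharp$, so its last coordinate is close to $1/16$ and is not zero. □

**Remark 5.1** The proof of [6, Lemma 4.8] identifies the numerator in (2.4) with $Q_k$. It actually equals $|Q_k-2h(x^k)^T\mu^{k0}|$. In contrast with [7], problem (5.1) is convex and the coefficient matrices have uniformly bounded inverses.

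### 5.2 Necessity of the integral condition

**Theorem 5.2** *Let $\omega:(0,\infty)\to(0,1]$ be nondecreasing, with $\omega(v)\le\exp(-v^{-1/2})$ for small $v$. Suppose that (1.3) fails. There are a $C^2$ problem with $n=3$, $m=1$, $l=0$ satisfying A1, and a nonempty open set of starting points, with the following property. Every QP-free sequence starting there with $H_k=I$, $\bar\Lambda_k=1$ and $\delta_k\le\omega(v_k)$ is bounded, has $v_k>0$, and has an accumulation point that is not a KKT point.*

*Proof* *A speed profile.* Put $\gamma_0(u)=\frac14\min\{\omega^\dagger(u),1/u\}$. For large $u$, we have $\gamma_0(u)\ge u^{-2}/4$. Moreover, $\int^\infty\gamma_0=\infty$. Otherwise monotonicity would give $u\gamma_0(u)\to0$, so that $4\gamma_0=\omega^\dagger$ eventually, contrary to (2.6).

Take a smooth probability density $\varphi$ supported in $(1,2)$, and define the smooth function $\gamma$ by
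$$\sqrt{\gamma(u)}=\int_1^2\sqrt{\gamma_0(u\tau)}\,\varphi(\tau)\,d\tau.$$
Then $\gamma_0(2u)\le\gamma(u)\le\gamma_0(u)$. Changing variables and differentiating the kernel gives $d\sqrt\gamma/du=O(u^{-3/2})$. Hence $d\log\gamma/du=O(u^{-1/2})$.

For $\theta\ge10$, define $u(\theta)$ and $V(\theta)$ by
$$\int_1^{u(\theta)}\gamma=\theta+2\sin\theta,\qquad V(\theta)=\gamma(u(\theta)).$$
This is possible because $\int^\infty\gamma=\infty$. Since $u(\theta)\ge e^{4(\theta-2)}$, we obtain
$$\begin{gathered}V\frac{du}{d\theta}=1+2\cos\theta,\qquad V=O(e^{-4\theta}),\qquad\frac{dV}{d\theta}=O(e^{-2\theta}),\\ e^{-u}=o(V),\qquad\omega(2V)\le e^{-u}.\end{gathered}\tag{5.2}$$

*The problem.* The formula $y=(1+\theta^{-1}+w)(\cos\theta,\sin\theta)$ defines coordinates on a spiral strip $\theta>10$, $|w|<\theta^{-3}$. Multiply the function
$$\int_\theta^\infty V+\tfrac12e^{-\theta}w^2$$
by smooth cutoffs in $\theta$ and $\theta^3w$ that are supported in the strip and equal one for $\theta\ge11$, $|\theta^3w|\le\frac12$. Extend the product by zero and call it $g(y)$. Its derivatives of order at most two are $O(\theta^Ce^{-\theta})$, while the distance to the unit circle is comparable to $1/\theta$. Thus $g\in C^2(\mathbb R^2)$.

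Consider
$$\min\ g(y)+\big(\tfrac32+2y_1\big)s\quad\text{s.t.}\quad s\ge0.$$
Assumption A1 holds, and (2.1) gives
$$d_y=-\nabla_yf,\qquad d_s=\frac{\rho-(\frac32+2y_1)s}{1+s}.$$

*An invariant set.* Let
$$\mathcal U=\{\theta>\theta_0,\ |w|<e^\theta V(\theta),\ 0<s<e^{-u(\theta)}\}.$$
All estimates below are uniform on $\mathcal U$ as $\theta_0\to\infty$. The vectors $\nabla\theta$ and $\nabla w$ are orthonormal up to $o(1)$, and
$$d_y=V\nabla\theta-e^{-\theta}w\nabla w+o(V).$$
Hence $V/2\le\|d_y\|\le\|d^0\|\le2V$, and $\rho\le2Ve^{-u}$. For a step $t\in(0,1]$,
$$\theta'=\theta+tV(1+o(1)),\qquad w'=(1-te^{-\theta})w+t\,o(V).$$
Thus $|w'|\le e^\theta V-tV(1-o(1))$. By (5.2), the bound $e^\theta V$ itself changes by only $t\,o(V)$, so the condition on $w$ is preserved. Furthermore,
$$u(\theta')=u+t(1+2\cos\theta+o(1)),\qquad s'\le\exp\big(-u-t(\tfrac32+2\cos\theta+o(1))\big).$$
Hence $s'<e^{-u(\theta')}$, and $s'>0$ by (2.3). So $\mathcal U$ is invariant.

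The numbers $\theta_k$ increase. If they are bounded, then $\nabla_yf\ne0$ at every accumulation point. Otherwise their increments tend to zero, so $(-1,0,0)$ is an accumulation point. Its multiplier is $-\frac12$. □

### 5.3 Exponentially small weights on a convex problem

Fix $\alpha$ and the constants in A4 and A5, and put
$$\kappa=\max\big\{2/\alpha,\ 2/\sqrt a,\ \lambda^s,\ 1/\lambda^l,\ \sqrt{18b+9\lambda^s}\big\},\qquad R=10^5\kappa^8.$$
Let $x=(y,z_+,z_-)\in\mathbb R^4$ and $e_1=(1,0)^T$. Let $X=\operatorname{diag}(X_+,X_-)$, where
$$X_\pm=\begin{pmatrix}R^{-2}I_2&R^{-1}(y\pm e_1)\\R^{-1}(y\pm e_1)^T&z_\pm\end{pmatrix}.\tag{5.3}$$
Put
$$s_\pm=z_\pm-\|y\pm e_1\|^2,\qquad N_\pm=\begin{pmatrix}-R(y\pm e_1)\\1\end{pmatrix}.$$
Then $X_\pm\succeq0$ if and only if $s_\pm\ge0$. Also $N_\pm^TX_\pm N_\pm=s_\pm$ and $DX_\pm^*(N_\pm N_\pm^T)=\nabla s_\pm$. The kernel of $X_\pm$ lies in the span of $N_\pm$, and the two gradients are independent. Hence A1 holds blockwise.

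We shall give the constraints $s_\pm\ge0$ scalar multipliers whose sum is negative, which makes the objective convex. The rates at which $s_\pm$ decay contain the additional factors $\|N_\pm\|^2$. These factors allow both slacks to decay over each revolution of $y$.

Choose a smooth $2\pi$-periodic function $G$ with $G(\phi)=e^\phi(1+\phi^2)$ on $[-1,1]$. For $y=(1+1/u)(\cos\theta,\sin\theta)$ with $u>0$, put $g(y)=e^{-u}G(u-\theta)$. For $\|y\|\le1$, put $g(y)=0$. Then $g$ is smooth, and all its derivatives vanish on the closed unit disc.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Define
$$\nu(y)=R^2\big[\chi(R\|y-e_1\|)-\chi(R\|y+e_1\|)\big].$$
With $S=s_++s_-$ and the affine function $Z=s_+-s_-$, let
$$F=g(y)-S+\tfrac18S^2+\nu(y)Z+\tfrac M2Z^2.$$
Let $\Gamma$ be the curve $\|y\|=1$, $s_+=s_-=0$.

**Lemma 5.1** *For large $M$, there is a strongly convex $f\in C^\infty(\mathbb R^4)$ with bounded Hessian that equals $F$ near $\Gamma$. Its minimizer is strictly feasible, and $\min f\le-\frac32$.*

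*Proof* The convex hull of $\Gamma$ is $\mathcal D=\{\|y\|\le1,\ z_\pm=2\pm2y_1\}$. On this set, $Z=0$ and $S=2(1-\|y\|^2)\in[0,2]$. In a nonzero direction with $\dot Z=0$, the second derivative of $F$ at a point of $\mathcal D$ is
$$(4-S)\|\dot y\|^2+\tfrac14\dot S^2>0.$$
By compactness, $\nabla^2F\succ0$ on $\mathcal D$ for large $M$. The only minimizer of $F$ on $\mathcal D$ is the strictly feasible point $(0,0,2,2)$, where $F=-\frac32$.

Put $W=\|y\|^2+\epsilon^{-2}\sum_\pm(z_\pm-2\mp2y_1)^2$. As $\epsilon\to0$, the ellipsoid $\mathcal E=\{W\le1+2\epsilon\}$ shrinks to $\mathcal D$. Fix $\epsilon$ so that $\nabla^2F\succ0$ on $\mathcal E$ and all points of $\mathcal E$ with $F\le-\frac32$ are strictly feasible.

Take a smooth compactly supported $\chi_1$ equal to one near $\mathcal E$. Take a smooth convex $\varphi$ that vanishes on $(-\infty,1+\epsilon]$ and has slope one on $[1+2\epsilon,\infty)$. For large $K$, the function
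$$f=\chi_1F+K\varphi(W)$$
is strongly convex, has bounded Hessian, and is positive outside $\mathcal E$. It equals $F$ near $\mathcal D$ and is at least $F$ on $\mathcal E$. The assertions follow. □

Every point of $\Gamma$ is stationary, with multiplier blocks
$$\Lambda_\pm=(-1\pm\nu(y))N_\pm N_\pm^T.\tag{5.4}$$

For large $\theta$, use coordinates $(\theta,\phi)$ on the spiral strip $u=\theta+\phi$, $|\phi|<1$. There $g=E(1+\phi^2)$, where $E=e^{-\theta}$. Let $\mathcal T$ be the set of $x$ with $y$ in this strip and
$$\theta>\theta_0,\qquad f(x)<E(1+5\kappa^6\theta^{-4}),\qquad0<s_\pm<E^3.\tag{5.5}$$

We consider steps from $\mathcal T$ that satisfy A4, A5, (2.2), (2.3), $t\le1$ and $\delta\le e^{-A/\|d^0\|}$, where $A\ge1$ is fixed below. The order symbols refer to $\theta_0\to\infty$. They are uniform over all such steps and do not depend on $A$. On $\mathcal T$,
$$f=E(1+\phi^2)+O(E^3),\qquad\phi=O(\theta^{-2}),\qquad\vartheta:=-\log f=\theta+o(1).\tag{5.6}$$

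**Lemma 5.2** *Let $\theta_0$ be large. For $x\in\mathcal T$, put $q=(-\nabla f^Td^0)^{1/2}$ and $\zeta_\pm=\lambda_{\min}(X_\pm)$. Then*
$$\kappa q\ge(1-o(1))E,\qquad\kappa q\ge E|\phi|\theta^2,\qquad q=O(E),\tag{5.7}$$
$$\|x'-x\|\le\kappa tq,\qquad f(x')\le f(x)-tq^2/\kappa,\tag{5.8}$$
$$\zeta_\pm'\le\zeta_\pm e^{tr_\pm}+t\rho,\qquad\text{where }r_\pm\le7\kappa R^2.\tag{5.9}$$
*If $\vartheta\in[\ell\pi,\ell\pi+1/R]$ for an integer $\ell$, then $r_+\le-2R^4/\kappa$ for even $\ell$, and $r_-\le-2R^4/\kappa$ for odd $\ell$.*

*Proof* Eliminating $\Lambda$ from (2.1) gives
$$d^0=-\mathcal M^{-1}\nabla f,\qquad\mathcal M=H+DX^*L_X^{-1}L_{\bar\Lambda}DX.$$
Thus $q^2=(d^0)^T\mathcal Md^0$, and $|\nabla f^T\dot x|\le q(\dot x^T\mathcal M\dot x)^{1/2}$ for every $\dot x$.

Choose $\dot x$ with $\|\dot y\|=1$ and $\dot s_\pm=0$. Near $\Gamma$ we have $\|\dot x\|^2\le18$. Each block factors as
$$X_\pm=UU^T,\qquad U=\begin{pmatrix}R^{-1}I_2&0\\(y\pm e_1)^T&\sqrt{s_\pm}\end{pmatrix},\qquad\|\dot U\|_F=1.$$
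For $Y=L_{X_\pm}^{-1}\dot X_\pm$, we have $\|YU\|_F^2=\langle Y,\dot X_\pm\rangle=2\langle YU,\dot U\rangle$, so this quantity is at most $4$. Hence $\dot x^T\mathcal M\dot x\le18b+8\lambda^s\le\kappa^2$. Maximizing over $\dot y$ gives $\kappa q\ge\|\nabla g\|-O(E^3)$.

Differentiating $g$ along a curve of constant $\phi$ gives $\|\nabla g\|\ge(1-o(1))E$. Differentiating radially gives $\|\nabla g\|\ge2E|\phi|u^2$. These prove the two lower bounds in (5.7).

For the upper bound, (5.6) gives $\|\nabla g\|=O(E)$. The Cauchy–Schwarz inequality for $L_{X_\pm}$ gives
$$|\nabla s_\pm^Td^0|=|\langle N_\pm N_\pm^T,DX_\pm d^0\rangle|\le\|N_\pm\|\sqrt{s_\pm/\lambda^l}\;q.$$
Since also $\|d^0\|\le q/\sqrt a$, we obtain $q^2=-\nabla f^Td^0=O(E)\,q$.

By Lemma 2.1, $d-d^0=O(\rho)$, and $\rho=o(q^2)$. The estimates (5.8) now follow from (2.2) and the choice of $\kappa$.

The eigenvalue $\zeta_\pm$ is simple, with unit eigenvector $w=N_\pm/\|N_\pm\|+o(1)$. By A4, $w$ is an eigenvector of the corresponding block of $\bar\Lambda$, with eigenvalue $\bar\lambda\in[1/\kappa,\kappa]$. The second equation of (2.1) gives
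$$\zeta'_\pm\le w^TX'_\pm w=\zeta_\pm(1+tr_\pm)+t\rho,\qquad r_\pm=-w^T\Lambda_\pm w/\bar\lambda.$$
Put $\hat y=(\cos\vartheta,\sin\vartheta)$. By Lemma 2.1(3) and (5.4),
$$w^T\Lambda_\pm w=(1+R^2\|\hat y\pm e_1\|^2)(-1\pm\nu(\hat y))+o(1).$$
Where $\pm\nu<0$, the first factor is at most $5$. Elsewhere, the second factor is at least $-1$. The product is therefore always at least $-6R^2$. If $\|\hat y\mp e_1\|\le1/R$, it is at least $4R^2(R^2-1)\ge3R^4$. The bounds on $r_\pm$ follow. □

**Lemma 5.3** *Let $\theta_0$ be large and $x^0,\dots,x^k\in\mathcal T$. Write $f_j=f(x^j)$, and let $r_j$ be the rate in (5.9) for a fixed block. With $C_1=22e^7\kappa^4R^2$,*
$$\sum_{j=i}^kt_jr_j\le\frac{C_1}{f_i}-\frac1{f_k}\qquad(0\le i\le k).\tag{5.10}$$

*Proof* For $j<k$, (5.6)–(5.8) give $1/f_{j+1}-1/f_j\ge t_j/(2\kappa^3)$. Hence $\sum_{j\le k}t_j\le3\kappa^3/f_k$, and the positive terms on the left of (5.10) sum to at most $21\kappa^4R^2/f_k$. If $\vartheta_k-\vartheta_i<7$, then $1/f_k\le e^7/f_i$, and (5.10) follows.

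Otherwise, choose $\ell$ with the parity belonging to the block and with $\vartheta_k-7\le\ell\pi<\vartheta_k-1/R$. The numbers $\vartheta_j$ increase, with increments $o(1)$, and cross $[\ell\pi,\ell\pi+1/R]$ between the indices $i$ and $k$. Let $T$ be the sum of the steps $t_j$ with $\vartheta_j$ in this interval.

During these steps, $y$ moves by at least $1/(2R)$ and $f$ decreases by at most $2e^{-\ell\pi}/R$. By (5.8) and the Cauchy–Schwarz inequality,
$$\frac1{4R^2}\le\kappa^2T\sum t_jq_j^2\le\frac{2\kappa^3Te^{-\ell\pi}}R.$$
Thus $T\ge e^{-7}/(8\kappa^3Rf_k)$. Since $R>88e^7\kappa^8$, these steps contribute at most
$$-2R^4T/\kappa\le-22\kappa^4R^2/f_k.$$
The whole sum is therefore at most $-1/f_k$. □

**Theorem 5.3** *Fix $c>0$, $\alpha$, and the constants in A4 and A5. There are a strongly convex $C^\infty$ objective with bounded Hessian and a nonempty open set of starting points such that the following holds for the constraints (5.3).*

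1. *Assumption A1 holds blockwise, and the minimizer is strictly feasible.*
2. *Consider any QP-free sequence from this set that satisfies A4 with block diagonal $\bar\Lambda_k$, satisfies A5, and has $\delta_k\le e^{-c/v_k}$ whenever $v_k\le c$. It is bounded, has $v_k>0$, and its objective values exceed the minimum by a fixed positive constant. In particular, none of its accumulation points is a KKT point.*

*Proof* We first use the objective of Lemma 5.1 and weights $\delta_k\le e^{-A/v_k}$. By (5.7), there is $C_2\ge1$, independent of $A$, with $\|d^0\|\le C_2f$ on $\mathcal T$. Put $A=(2C_1+1)C_2$ and take $\theta_0$ large. Let
$$\mathcal U=\{x\in\mathcal T:\ f(x)<e^{-\theta_0-1},\ \ \zeta_\pm<e^{-C_1/f(x)}\}.$$
This set is open. It contains points with $\phi=0$, large $\theta$ and sufficiently small $s_\pm>0$.

Suppose that $x^0\in\mathcal U$ and $x^0,\dots,x^k\in\mathcal T$. The next step changes $\theta$ by $O(E)$ and $\phi$ by $O(E\theta^2)$, so $y$ stays in the strip. We verify the three conditions (5.5) at $x^{k+1}$.

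*The objective value.* The bound $E(1+5\kappa^6\theta^{-4})$ changes by at most $2E\kappa tq$. If $q\ge2\kappa^2E$, then $f$ decreases by at least this amount. If $q<2\kappa^2E$, then (5.7) gives $|\phi|\le2\kappa^3\theta^{-2}$, and so
$$f_{k+1}\le f_k\le E(1+4\kappa^6\theta^{-4})+O(E^3).$$
In this case the bound changes by only $O(E^2)$. The condition is preserved in both cases.

*The slacks.* For $j<k$ we have $f_{j+1}\ge f_j/2$. Iterating (5.9) and using Lemma 5.3 gives, for either block,
$$\zeta_{k+1}\le e^{-1/f_k}\Big(\zeta_0e^{C_1/f_0}+\sum_{j=0}^kt_j\rho_je^{2C_1/f_j}\Big).$$
The choice of $A$ and (5.7) give $\rho_je^{2C_1/f_j}\le e^{-1/f_j}\le q_j^2$. By (5.8), $\sum_{j\le k}t_jq_j^2\le\kappa f_0+q_k^2<1$. Hence $\zeta_{k+1}\le2e^{-1/f_k}$. Since $\det X_\pm=R^{-4}s_\pm$, we have $s_\pm=O(\zeta_\pm)$. Thus $s_\pm<E^3$ at $x^{k+1}$, and positivity follows from (2.3).

*The angle.* It now follows that $E_{k+1}\le(1+o(1))f_{k+1}\le(1+o(1))f_0$. Hence $\theta_{k+1}>\theta_0$.

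By induction, the sequence remains in $\mathcal T$. There $v_k>0$ and $f>0$, whereas $\min f\le-\frac32$.

Finally, replace $f$ by $\varepsilon f$, where $\varepsilon=\min\{1,c/A\}$. For the same $H_k$, $\bar\Lambda_k$ and $\delta_k$, all directions are multiplied by $\varepsilon$. A QP-free sequence for $\varepsilon f$ is therefore a QP-free sequence for $f$ with steps $\varepsilon t_k$. For large $\theta_0$ we have $v_k\le c$ on $\mathcal T$, and the assumed bound on $\delta_k$ implies the one used above. □

**Remark 5.2** The failure also occurs under A1 without the blockwise convention. Place a fifth variable $w$ in entries $(3,6)$ and $(6,3)$ of $X$, and add $w^2/2$ to the objective. If $X\Lambda=0$, then $\Lambda=NYN^T$ with $N=\operatorname{diag}(N_+,N_-)$ and $Y\in\mathcal S^2$. The components of $DX^*\Lambda=0$ for $z_+$, $z_-$ and $w$ give $Y=0$, so A1 holds. If $w^0=0$, $H_k=I$ and $\bar\Lambda_k=I$, then $w^k=0$ for all $k$, and the other coordinates are as before.

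Theorems 4.1, 5.2 and 5.3, together with Remark 5.2, give the following characterization.

**Corollary 5.1** *Fix $\omega$, and consider all infinite sequences generated by Algorithm B under A1–A3 and A5, on all problems (1.1).*

1. *Suppose that $\lim_{v\to0}v\log\omega(v)$ exists in $[-\infty,0]$. Every such sequence has a KKT accumulation point if and only if (1.2) holds.*
2. *Suppose that $\omega(v)\le\exp(-v^{-1/2})$ near zero. Every such sequence has only KKT accumulation points if and only if (1.3) holds.*

## 6 Concluding remarks

The convergence theorem of [6] fails because its weight can vanish at a nonstationary point. For $\bar\Lambda_k=I$, correcting one sign restores stationarity. With the stricter test (3.2), the two stronger KKT conclusions have different thresholds. For example, let $\omega(v)=\exp(-1/(v|\log v|^p))$ near zero. Under A1–A3 and A5, Algorithm B behaves as follows.

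| Exponent | Accumulation points |
|---|---|
| $p\le0$ | It can happen that none is a KKT point, even on a strongly convex problem. |
| $0<p\le1$ | At least one is a KKT point, but others need not be. |
| $p>1$ | All are KKT points. |

The test (3.2) can shorten the steps, and we make no claim about practical efficiency. Our lower bounds concern perturbations proportional to $\bar\Lambda_k$, as in [6]. They do not cover perturbations adapted to individual multiplier estimates, such as those in [3].
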